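# Piecewise Linear Functions of Several Variables and (Small) ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every continuous piecewise linear function is the output of a ReLU network. This article asks how many neurons such an exact representation requires. For a bivariate function with $p$ pieces, and for a finite element function on an unstructured mesh of $N$ simplices, the best known constructions use on the order of $p$ and $N$ neurons.

We show that the correct order is $\sqrt p$ in the first case. In the second case it is $\sqrt N$ for all planar meshes and for shape regular meshes in any dimension. More precisely, once the width $W$ and the depth $L$ exceed a constant, the condition $W^2L\gtrsim N$ is necessary and sufficient. Arbitrary tetrahedral meshes of a convex domain obey the square root law up to logarithmic factors. As an application, the worst case virtual extension complexity of three dimensional polytopes with $n$ vertices is of order $\sqrt n$.

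**AMS subject classification:** 41A15, 41A63, 52B10, 65N30, 68T07

**Key Words:** ReLU networks, exact representation, finite elements, point location, virtual extension complexity

## 1 Introduction

The outputs of ReLU networks are exactly the continuous piecewise linear (CPwL) functions [1]. Such functions also arise as finite element solutions, as values of linear programs, and as support functions of polytopes. In these settings, their complexity is measured by the number of pieces. A basic problem is to convert this measure into the one natural for networks, the number of neurons.

We recall the results closest to ours. Chen, Garudadri and Rao [4] give a bound which is quadratic in the number of convex pieces and independent of the dimension. For two variables, Zanotti [19] shows that $O(p)$ neurons suffice for $p$ pieces, convex or not. For finite element functions on $N$ simplices, linear bounds were obtained by He, Li, Xu and Zheng [8] under conditions on the mesh, and by Longo, Opschoor, Disch, Schwab and Zech [13] for general meshes. The recent constructions with two hidden layers in [10, 12] also spend at least one neuron per element. On the other hand, a network with $U$ neurons can have about $U^2$ weights, so counting parameters gives only the lower bounds $\sqrt p$ and $\sqrt N$. To our knowledge, it has remained open which order is correct.

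Our starting point is a univariate construction of Daubechies, DeVore, Foucart, Hanin and Petrova [5, Lemma 3.3]. There, a first layer of width $W$ marks a few principal breakpoints. Each neuron of the second layer then does a different job near each of many principal breakpoints, so the two layers create on the order of $W^2$ breakpoints. This is used in [5] to compare the parameter counts of networks and free knot splines. Related devices appear in [11, 17]. We use it to reduce the number of neurons: one group of neurons identifies a coarse region, and a second group, shared by all regions, resolves the mesh inside it.

This settles the question in the plane and for shape regular meshes. Theorem 3.1 shows that $N$ simplices can be handled whenever $W^2L\gtrsim N$, and in particular by $O(\sqrt N)$ neurons. Theorem 4.1 does the same for all CPwL functions on $\mathbb R^2$. Both results are optimal, and the total number of weights remains linear. In §5 we drop shape regularity. We obtain the square root law up to logarithms for convex domains in dimension three, and a sublinear bound in every dimension. The optimal order for arbitrary meshes in dimension $d\ge4$ is not determined here. In §6 we extend to three dimensional polytopes the bound $O(\sqrt n)$ on virtual extension complexity that Black, Hertrich, Kober and Loho [2] recently proved for polygons.

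The main difficulty is exactness. A continuous network cannot name the region containing $x$ for every $x$. In approximation theory, one repairs this by taking a median of shifted copies [14, 18], and we borrow that idea. However, a shifted copy finds only a simplex *near* $x$, and its affine piece may give the wrong value. When many simplices share a vertex, no fixed resolution separates them. Our remedy is that approximate location does identify a *vertex* of the correct simplex. The network can then magnify the mesh about this vertex and repeat the search. After $d+1$ rounds the value is exact.

## 2 Preliminaries and notation

We write $y_+:=\max\{y,0\}$, and $|\cdot|$ denotes the $\ell_1$ norm. The set $\Upsilon^{W,L}$ consists of the scalar or vector valued functions
$$
S=A^{(L)}\circ\mathrm{ReLU}\circ\cdots\circ\mathrm{ReLU}\circ A^{(0)},
$$
where the $A^{(\ell)}$ are affine and each of the $L\ge1$ hidden layers has at most $W$ neurons.

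Composing networks adds their depths, and running them side by side adds their widths. A number $y=y_+-(-y)_+$ can be carried through a layer by two neurons. Absolute values, minima and maxima are produced by networks of constant size, and hence so is the median of a fixed number of inputs.

Given a network $S$ on $\mathbb R^d$, we can multiply all its biases by a new input $t\ge0$, which is carried along by one more neuron per layer. The resulting network $\widehat S$ has no biases and satisfies
$$
\widehat S(tx,t)=tS(x),\qquad x\in\mathbb R^d,\quad t\ge0. \tag{2.1}
$$

**Definition 2.1.** A *mesh* $\mathcal T$ in $\mathbb R^d$, $d\ge2$, is a finite set of closed $d$-dimensional simplices, any two of which are disjoint or meet in a common face. Their number is denoted by $N$ and their union by $\Omega$. The space $V(\mathcal T)$ consists of the continuous functions on $\Omega$ that are affine on each simplex. Fix $\gamma>0$. We call $\mathcal T$ *admissible* if $d=2$, or if it is shape regular in the sense that
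$$
\operatorname{vol}(\sigma)\ge\gamma\operatorname{diam}(\sigma)^d,\qquad \sigma\in\mathcal T. \tag{2.2}
$$

The sizes of the simplices are unrestricted, and $\Omega$ need not be convex or connected. Thus any subset of an admissible mesh is admissible. For a vertex $v$, the hat function $\lambda_v\in V(\mathcal T)$ equals one at $v$ and zero at the other vertices.

Constants $c,C>0$ may change at each occurrence. They depend only on $d$, and on $\gamma$ when (2.2) is used. All other features of a mesh will influence only the values of the weights.

Our lower bounds come from the usual dimension count.

**Proposition 2.1.** *Fix $n$ points in $\mathbb R^d$. For almost every vector of values in $\mathbb R^n$, a network of width $W$ and depth $L$ with $U$ neurons that takes these values at these points satisfies $W^2L\ge cn$ and $U\ge c\sqrt n$.*

**Proof:** For each of the countably many architectures, the $n$ values are locally Lipschitz functions of the parameters. If there are fewer than $n$ parameters, the attainable vectors form a null set. The number of parameters is at most $CW^2L$, and also at most $(U+1)(U+d+1)$. $\square$

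## 3 ReLU networks produce finite element functions with $\sqrt N$ neurons

The following is our main result.

**Theorem 3.1.** *There is a constant $C_*$, depending only on $d$ and $\gamma$ and absolute when $d=2$, with the following property. If $\mathcal T$ is an admissible mesh of $N$ simplices and*
$$
W\ge C_*,\qquad L\ge C_*,\qquad W^2L\ge C_*N,
$$
*then every $f\in V(\mathcal T)$ coincides on $\Omega$ with an element of $\Upsilon^{W,L}$. In particular, $C\sqrt N$ neurons suffice.*

*Conversely, for every admissible mesh, almost every $f\in V(\mathcal T)$ requires $W^2L\ge cN$ and at least $c\sqrt N$ neurons.*

The proof is given in §3.4, after three preparatory steps.

### 3.1 Two layers store a square table

We need the following form of the sharing principle from [5]. Here $e_1,\dots,e_m$ are the unit vectors of $\mathbb R^m$.

**Lemma 3.2.** *Let $B_{ab}:\mathbb R^{s}\to\mathbb R^{s'}$, $1\le a,b\le m$, be linear maps with $s,s'\le d+1$, and let $Y\subset\mathbb R^s$ be bounded. There are networks of width $Cm$ and depth at most two which, for all $a,b$ and all $y\in Y$, perform the operations*

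**(i)** $(e_a,y)\mapsto(B_{a1}y,\dots,B_{am}y)$,

**(ii)** $(e_a,e_b,y)\mapsto B_{ab}y$.

**Proof:** For $\theta\in\{0,1\}$ and $\xi\in[-M,M]$, we have
$$
\theta\xi=(\xi-M+M\theta)_+-(-\xi-M+M\theta)_+ . \tag{3.1}
$$
Given $\alpha=e_a$, one layer therefore produces the vectors $\alpha_1y,\dots,\alpha_my$. The linear combinations $\sum_{i}B_{ij}(\alpha_iy)$, $j=1,\dots,m$, are the outputs in (i). For (ii), we carry $\beta=e_b$ through this layer and use (3.1) again to form $\sum_j\beta_jB_{aj}y$. $\square$

### 3.2 Approximate location of a point

**Definition 3.1.** A mesh is *$(W,L)$-locatable* if there is an array $(\sigma_{ab})_{1\le a,b\le W}$ of its simplices, with repetitions allowed, such that the following holds. For every $\eta>0$ there are $\Lambda_1,\dots,\Lambda_{2d+1}\in\Upsilon^{W,L}$ such that, for each $x\in\Omega$, at least $d+1$ indices $i$ satisfy
$$
\Lambda_i(x)=(e_a,e_b)\quad\text{for some }a,b\text{ with }\operatorname{dist}(x,\sigma_{ab})\le\eta. \tag{3.2}
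$$

The pair $(a,b)$ may depend on $i$, and nothing is required of the remaining indices. It is essential that $W$ and $L$ do not depend on $\eta$.

**Definition 3.2.** A *cell* is an intersection of at most $2d$ closed half spaces. An *$(r,k)$-cover* of $\mathcal T$ is a family of at most $r$ cells covering $\Omega$, where each cell $Q$ comes with a list of at most $k$ simplices of $\mathcal T$ whose union contains $Q\cap\Omega$.

The cells take the place of the principal breakpoints of [5]. We keep away from their boundaries by means of generic shifts.

**Lemma 3.3.** *Let $H$ be a finite set of affine functions on $\mathbb R^d$, none identically zero. For almost every choice of $u_1,\dots,u_{2d+1}\in\mathbb R^d$, there is a $\kappa>0$ such that, for each $x\in\mathbb R^d$, at least $d+1$ of the points $z=x+u_i$ satisfy*
$$
|h(z)|\ge\kappa,\qquad h\in H. \tag{3.3}
$$

**Proof:** Constant functions satisfy (3.3) for small $\kappa$. Fix nonconstant $h_0,\dots,h_d\in H$, not necessarily different, and distinct indices $i_0,\dots,i_d$. The vectors $(h_0(x),\dots,h_d(x))$, $x\in\mathbb R^d$, form a proper affine subspace of $\mathbb R^{d+1}$. The linear map
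$$
(u_1,\dots,u_{2d+1})\mapsto(-\nabla h_0\cdot u_{i_0},\dots,-\nabla h_d\cdot u_{i_d})
$$
is onto. For almost every choice of shifts, its value therefore has positive distance from that subspace in the maximum norm. Take $\kappa$ smaller than all of these finitely many distances. Then (3.3) cannot fail for $d+1$ different indices. $\square$

**Lemma 3.4.** *A mesh with an $(m,m)$-cover is $(Cm,C)$-locatable.*

**Proof:** By padding, we may assume that the cells are $Q_1,\dots,Q_m$ and that the list of $Q_a$ is $\sigma_{a1},\dots,\sigma_{am}$. Given $\eta$, choose simplices $\sigma^*_{ab}$ that contain $\sigma_{ab}$ in their interior and lie within distance $\eta/2$ of it.

Describe $Q_a$ by inequalities $g\le0$ whose gradients have Euclidean length one, and let $Q_a^\varepsilon$ be given by $g-\varepsilon\le0$. These enlarged cells cover the closed $\varepsilon$-neighborhood $\Omega^\varepsilon$ of $\Omega$. As $\varepsilon\to0$, the compact sets $Q_a^\varepsilon\cap\Omega^\varepsilon$ decrease to $Q_a\cap\Omega$. We can thus fix $0<\varepsilon<\eta/2$ with
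$$
Q_a^\varepsilon\cap\Omega^\varepsilon\subset\bigcup_{b=1}^m\sigma^*_{ab},\qquad a=1,\dots,m. \tag{3.4}
$$

Let $H$ consist of the affine functions in the inequalities $h\le0$ that define the $Q_a^\varepsilon$ and the $\sigma_{ab}^*$. Take $\kappa$ and shifts $u_i$ of length less than $\varepsilon$ from Lemma 3.3. We describe $\Lambda_i$ by its action when $x\in\Omega$ and $z=x+u_i$ satisfies (3.3).

First, the network computes
$$
\chi_a:=\Big(1-\kappa^{-1}\sum_h h(z)_+\Big)_+,\qquad
\alpha_a:=\Big(\chi_a-\sum_{a'<a}\chi_{a'}\Big)_+,\qquad a=1,\dots,m, \tag{3.5}
$$
where $h$ runs over the functions defining $Q_a^\varepsilon$. By (3.3), $\chi_a$ is one if $z\in Q_a^\varepsilon$ and zero otherwise. Hence $\alpha=e_a$, where $a$ is the first index with $z\in Q_a^\varepsilon$.

Next, Lemma 3.2 (i), applied to $y=(z,1)$, supplies for every $b$ the values at $z$ of the $d+1$ functions defining $\sigma^*_{ab}$. We repeat (3.5) with these values. In view of (3.4), the result is $e_b$, where $b$ is the first index with $z\in\sigma^*_{ab}$. Then $\operatorname{dist}(x,\sigma_{ab})\le\eta$. The network has width $Cm$ and constant depth. $\square$

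### 3.3 From approximate location to exact values

In this subsection, $\mathcal T$ is any mesh and $f\in V(\mathcal T)$. We identify each vertex $v$ with $(v,1)\in\mathbb R^{d+1}$, and each face with its set of vertices. We put
$$
F(tx,t):=tf(x),\qquad x\in\Omega,\quad t\ge0.
$$
The vertices of a simplex $\sigma$ form a basis of $\mathbb R^{d+1}$, and
$$
F\Big(\sum_{v\in\sigma}c_vv\Big)=\sum_{v\in\sigma}c_vf(v)\qquad\text{when all }c_v\ge0. \tag{3.6}
$$
For a face $\tau$, let $P_\tau$ be the orthogonal projector with kernel $\operatorname{span}\tau$. Let $\ell_\tau$ be a linear form with $\ell_\tau(v)=f(v)$ for $v\in\tau$. Given $\delta>0$, we set
$$
\Omega_j:=\{x\in\Omega:\ \lambda_v(x)\ge\delta\text{ for at least }j\text{ vertices }v\}.
$$
If $\delta\le1/(d+1)$, then $\Omega_1=\Omega$, while $\Omega_{d+2}$ is always empty. The next lemma is the magnification step.

**Lemma 3.5.** *There are $0<\delta\le1/(d+1)$ and vectors $b_\tau\in\mathbb R^{d+1}$, depending only on the mesh, with the following property. Let $\tau$ be a face with $j\ge1$ vertices, and let $x\in\Omega$ satisfy $\lambda_v(x)>0$ for all $v\in\tau$. Put*
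$$
w:=(x,1),\qquad w':=P_\tau w+|P_\tau w|\,b_\tau .
$$
*Then either $w'=0$, or $w'=(tx',t)$ with $t>0$ and $x'\in\Omega_{j+1}$. In both cases,*
$$
f(x)=\ell_\tau(w-w')+F(w'). \tag{3.7}
$$

**Proof:** Let $\sigma$ be a simplex containing $x$. The hat functions of vertices outside $\sigma$ vanish on $\sigma$, so $\tau$ is a face of $\sigma$. Let $\mu$ be the largest $\lambda_v(x)$ with $v\in\sigma\setminus\tau$, and let $\mu:=0$ if $\tau=\sigma$. We have
$$
y:=P_\tau w=\sum_{v\in\sigma\setminus\tau}\lambda_v(x)P_\tau v .
$$
The vectors $P_\tau v$ in this sum are linearly independent, and $P_\tau v-v\in\operatorname{span}\tau$. As there are finitely many pairs $(\sigma,\tau)$, there is a $K\ge1$, depending only on the mesh, such that
$$
K^{-1}\mu\le|y|\le K\mu,\qquad
y=\sum_{v\in\sigma\setminus\tau}\lambda_v(x)v+\sum_{v\in\tau}c_vv,\qquad |c_v|\le K\mu .
$$
We choose
$$
b_\tau:=K(K+1)\sum_{v\in\tau}v,\qquad \delta:=\frac1{3(d+1)K^3}.
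$$
In the basis formed by the vertices of $\sigma$, the coordinate of $w'$ at $v\notin\tau$ is $\lambda_v(x)$. Its coordinate at $v\in\tau$ is $c_v+K(K+1)|y|$, which lies in $[\mu,3K^3\mu]$.

If $\mu=0$, then $w'=0$. Otherwise, all coordinates are nonnegative, at least $j+1$ of them are at least $\mu$, and their sum $t$ is at most $\mu/\delta$. This says that $x'\in\Omega_{j+1}$. Finally, $w$ and $w'$ have the same coordinates outside $\tau$, so (3.7) follows from (3.6). $\square$

Let $\mathcal T'$ be the barycentric subdivision of $\mathcal T$. Its simplices are the sets
$$
\{x\in\sigma:\ \lambda_{v_1}(x)\ge\cdots\ge\lambda_{v_{d+1}}(x)\}, \tag{3.8}
$$
where $\sigma\in\mathcal T$ and $v_1,\dots,v_{d+1}$ is an ordering of the vertices of $\sigma$.

**Proposition 3.6.** *If $\mathcal T'$ is $(W,L)$-locatable, then every $f\in V(\mathcal T)$ coincides on $\Omega$ with an element of $\Upsilon^{CW,CL}$.*

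**Proof:** Take $\delta$ from Lemma 3.5. Choose $\eta>0$ so that every hat function of $\mathcal T$ changes by at most $\delta/3$ between points of $\Omega$ at distance at most $\eta$. Let $\sigma_{ab}\in\mathcal T'$ and $\Lambda_i$ be as in Definition 3.1.

We construct networks $G_j$ with $G_j=f$ on $\Omega_j$, descending from $G_{d+2}:=0$ to $G_1$. Suppose $G_{j+1}$ is available. Write $\sigma_{ab}$ in the form (3.8), and let $\tau_{ab}:=\{v_1,\dots,v_j\}$.

Let $x\in\Omega_j$, and suppose that $\Lambda_i(x)$ satisfies (3.2). Pick $z\in\sigma_{ab}$ within distance $\eta$ of $x$. At least $j$ hat functions have value at least $2\delta/3$ at $z$. By (3.8), this is true for those of $v_1,\dots,v_j$. Consequently $\lambda_v(x)\ge\delta/3$ for all $v\in\tau_{ab}$, and Lemma 3.5 applies with $\tau=\tau_{ab}$.

We follow $\Lambda_i$ by three applications of Lemma 3.2 (ii), all using the pair $(e_a,e_b)$:

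1. From $w=(x,1)$, compute $y=P_\tau w$.
2. From $|y|$, compute $|y|b_\tau$, and hence $w'$.
3. From $w-w'$, compute $\ell_\tau(w-w')$.

The inputs of these operations range over bounded sets, as the lemma requires. We then feed $w'$ into $\widehat G_{j+1}$ and output
$$
R_i(x):=\ell_\tau(w-w')+\widehat G_{j+1}(w').
$$
By (2.1), Lemma 3.5 and the induction hypothesis, $\widehat G_{j+1}(w')=F(w')$. Thus $R_i(x)=f(x)$ by (3.7).

For every $x\in\Omega_j$, this argument applies to at least $d+1$ indices $i$. Whatever the other networks output,
$$
G_j:=\operatorname{median}(R_1,\dots,R_{2d+1})
$$
equals $f$ on $\Omega_j$. Its width $W_j$ and depth $L_j$ satisfy $W_j\le C(W+W_{j+1})$ and $L_j\le L+C+L_{j+1}$. After $d+1$ steps we arrive at $G_1$, which has the required size. $\square$

An $(m,m)$-cover of $\mathcal T$ yields an $(m,(d+1)!\,m)$-cover of $\mathcal T'$. Lemma 3.4 and Proposition 3.6 therefore give the following.

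**Corollary 3.7.** *If $\mathcal T$ has an $(m,m)$-cover, then every $f\in V(\mathcal T)$ coincides on $\Omega$ with an element of $\Upsilon^{Cm,C}$.*

### 3.4 Proof of Theorem 3.1

Admissibility enters the upper bound only through the next lemma, which is proved in the Appendix.

**Lemma 3.8.** *For every integer $k\ge1$, an admissible mesh of $N$ simplices has a $(C(1+N/k),Ck)$-cover.*

**Proof of Theorem 3.1:** Let $m:=\lfloor cW\rfloor$, with a small constant $c$ to be fixed below. Lemma 3.8 with $k=m^2$ gives cells $Q_1,\dots,Q_r$, $r\le C(1+N/m^2)$, whose lists have at most $Cm^2$ simplices. Each list is itself an admissible mesh. By Lemma 3.8 with $k=m$, it has a $(Cm,Cm)$-cover. Corollary 3.7 now provides
$$
S_s\in\Upsilon^{Cm,C}\quad\text{with}\quad S_s=f\ \text{ on }Q_s\cap\Omega,\qquad s=1,\dots,r.
$$

Let $E_s:=\sum_g g_+$, where $g\le0$ are the inequalities defining $Q_s$. We claim that
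$$
|S_s-f|\le ME_s\quad\text{on }\Omega
$$
if $M$ is large. To see this, split $\Omega$ into finitely many polytopes on which $S_s$, $f$ and $E_s$ are affine. It is enough to check the inequality at their vertices. At a vertex with $E_s=0$ both sides vanish, and at the others it holds for large $M$.

Hence $S_s+ME_s\ge f$ on $\Omega$, with equality on $Q_s\cap\Omega$. Since the cells cover $\Omega$, we obtain
$$
f=\min_{1\le s\le r}(S_s+ME_s)\quad\text{on }\Omega.
$$
We compute these terms one after another. As in the special networks of [5], separate channels carry the input and the result accumulated so far, which here is a running minimum. The width is at most $Cm$, and the depth is at most $C(1+N/m^2)$. We fix $c$ so that $Cm\le W$. For $C_*$ large enough, we then have $m\ge cW/2\ge1$, and the depth is at most $L$.

For the converse, note that $\mathcal T$ has at least $cN$ vertices. This follows from Euler's formula when $d=2$. Under (2.2), it holds because every point lies in a bounded number of simplices, see §7.2. The values of $f$ at the vertices are arbitrary, so Proposition 2.1 applies. $\square$

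**Remark 3.1.** We make no claim about the magnitude of the weights. They depend on the mesh through $K$ and $\kappa$, and may be very large.

## 4 ReLU networks produce bivariate functions with $p$ pieces from $\sqrt p$ neurons

Let $f:\mathbb R^2\to\mathbb R$ be CPwL. A *piece* of $f$ is a connected component of the open set on which $f$ is locally affine. Pieces may be unbounded or nonconvex, and they may have holes.

**Theorem 4.1.** *There is an absolute constant $C$ such that every CPwL function on $\mathbb R^2$ with at most $p$ pieces belongs to $\Upsilon^{W,L}$ whenever $W,L\ge C$ and $W^2L\ge Cp$. In particular, $O(\sqrt p)$ neurons suffice. Some of these functions require $W^2L\ge cp$ and at least $c\sqrt p$ neurons.*

**Proof:** Let $\Gamma$ be the set on which $f$ is not locally affine. Near any of its points, $\Gamma$ consists of rays separating sectors with different gradients. There are at least two such rays. If there are exactly two, they are opposite, since two different affine functions agree on at most a line. Thus $\Gamma$ is a graph whose $e$ edges are segments, rays or lines, and whose $\nu$ vertices have degree at least three. After adding a vertex at infinity, Euler's formula gives $\nu+1-e+p\ge2$. Together with $3\nu\le2e$, this yields $e\le3p$.

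The map $x\mapsto x/(1+|x|)$ is a homeomorphism of $\mathbb R^2$ onto the interior of the square $\Omega:=\{|u|\le1\}$, and it is projective on each quadrant. Define
$$
g(u):=(1-|u|)\,f\Big(\frac{u}{1-|u|}\Big),\qquad |u|<1.
$$
Where $f(x)=a\cdot x+b$, we have $g(u)=a\cdot u+b(1-|u|)$. So $g$ is continuous and piecewise affine with finitely many gradients. It is therefore Lipschitz and extends continuously to $\Omega$.

The image of each edge of $\Gamma$ consists of at most three segments. Together with the two diagonals and the boundary of $\Omega$, these form a plane straight line graph with $O(p)$ vertices. Complete it to a triangulation $\mathcal T$ of $\Omega$. Then $\mathcal T$ has $O(p)$ triangles and $g\in V(\mathcal T)$.

Theorem 3.1 gives a network $G\in\Upsilon^{W-1,L-1}$ that equals $g$ on $\Omega$. By (2.1),
$$
f(x)=\widehat G(x,1+|x|),\qquad x\in\mathbb R^2,
$$
which proves the upper bound.

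For the lower bound, consider the functions of $x_1$ alone with $p-1$ fixed knots. They take arbitrary values at $p+1$ suitable points, and Proposition 2.1 applies. $\square$

## 5 More about meshes that are not shape regular

Proposition 3.6 holds for every mesh. This allows us to use other methods of point location from computational geometry.

**Theorem 5.1.** *Let $\mathcal T$ be any mesh of $N\ge2$ simplices in $\mathbb R^d$, and let $f\in V(\mathcal T)$.*

**(i)** *The function $f$ is produced on $\Omega$ by a network of depth $C$ with at most $CN^{d/(d+1)}$ neurons.*

**(ii)** *If $d=3$ and $\Omega$ is convex, then $f$ is produced on $\Omega$ by a network with at most $C\sqrt N(\log_2N)^C$ neurons.*

**Proof of (i):** We use the cutting theorem [3, 15]. Given $n$ hyperplanes, counted with multiplicity, and $r\ge1$, it subdivides $\mathbb R^d$ into $O(r^d)$ possibly unbounded simplices, the interior of each being crossed by at most $n/r$ of the hyperplanes. We apply it to the $(d+1)N$ facet hyperplanes of the mesh, with $r=N^{1/(d+1)}$.

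For a simplex $Q$ of the cutting, we list all $\sigma\in\mathcal T$ that have a facet hyperplane crossing the interior of $Q$. For any other $\sigma$, none of the affine functions defining $\sigma$ changes sign on $Q$. Then $\sigma\cap Q$ is empty or is a face of $Q$, possibly $Q$ itself. We add one such $\sigma$ for each of the at most $2^{d+1}$ faces that occur. This gives an $(m,m)$-cover with $m\le CN^{d/(d+1)}$, and Corollary 3.7 applies. $\square$

For (ii), we allow several rounds of search. A *search circuit of size $(S,T)$* for a mesh consists of affine functions $h_1,\dots,h_S$, none identically zero, and a Boolean circuit with $T$ gates. Besides constants, AND and NOT, the circuit may use *query gates*. A query gate receives the binary digits of an index $s$ and returns the truth value of $h_s(z)>0$. For every $z\in\Omega$ at which no $h_s$ vanishes, the circuit must output the index of a simplex containing $z$. We assume $S\ge N$. A stored bit can be represented by a constant function $h_s=\pm1$.

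**Lemma 5.2.** *A mesh of a convex domain with a search circuit of size $(S,T)$ is $(C(\sqrt S+T),CT)$-locatable.*

**Proof:** Given $\eta$, choose $0<\varepsilon<1$ with $\varepsilon\operatorname{diam}\Omega\le\eta$. Apply Lemma 3.3 to the $h_s$, with shifts $u_i\in\varepsilon\Omega$. For $x\in\Omega$, the points $z=(1-\varepsilon)x+u_i$ lie in $\Omega$ within distance $\eta$ of $x$, and at least $d+1$ of them satisfy (3.3). It suffices to simulate the circuit at such points.

We evaluate the gates in order, carrying $z$ and all bits computed so far. The Boolean gates are $1-\theta$ and $(\theta+\theta'-1)_+$. At a query gate, we split the digits of $s$ into two halves. They encode integers $a,b\le C\sqrt S$ which are affine functions of the digits. The coordinates of $e_a$ are the numbers $(1-|a-j|)_+$, and likewise for $e_b$. Lemma 3.2 (ii) then gives $\xi:=h_s(z)/\kappa$, and the answer to the query is $\xi_+-(\xi-1)_+$.

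The output index is converted into a pair $(e_a,e_b)$ in the same way. Each step has width $C(\sqrt S+T)$ and constant depth. $\square$

**Proof of Theorem 5.1 (ii):** We use the point location method of Preparata and Tamassia [16]. For a complex of convex polyhedra subdividing $\mathbb R^3$ with $n$ facets, they construct a linked data structure of size $O(n\log^2n)$ that finds the polyhedron containing a given point in $O(\log^2n)$ steps. Their search uses the point only to decide on which side of a plane it lies. That plane is a horizontal plane through a vertex, a plane through an edge parallel to a fixed coordinate axis, or the plane of a facet.

We extend $\mathcal T'$ to such a complex with $O(N)$ facets. To do so, we fix an interior point $o$ of $\Omega$ and attach to each boundary triangle $\varphi$ the polyhedron $\{o+t(y-o):y\in\varphi,\ t\ge1\}$.

As functions $h_s$, we take those describing the planes above, together with the bits of the data structure. A program making $O(\log^2N)$ steps on words of $O(\log N)$ bits unrolls into a Boolean circuit of size polynomial in $\log N$. We thus have a search circuit for $\mathcal T'$ with $S\le CN(\log_2N)^C$ and $T\le C(\log_2N)^C$. Lemma 5.2 and Proposition 3.6 complete the proof. $\square$

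## 6 Three dimensional polytopes as differences of linear programs

The extension complexity $\operatorname{xc}(P)$ of a polytope $P$ is the least number of facets of a polytope that projects onto $P$. Hertrich and Loho [9] introduced the *virtual extension complexity*
$$
\operatorname{vxc}(P):=\min\{\operatorname{xc}(Q)+\operatorname{xc}(R):\ P+Q=R\}.
$$
It measures the size of two linear programs whose values differ by the support function $h_P(u):=\max_{y\in P}u\cdot y$. They proved that $\operatorname{vxc}(P)\le CU$, with an absolute constant, whenever $h_P$ is computed without biases by $U$ maxout units of rank two [9, §4.1]. ReLU neurons are such units.

**Theorem 6.1.** *If $P\subset\mathbb R^3$ is a polytope with $n\ge4$ vertices, then $h_P$ is produced by a ReLU network without biases, of constant depth, with at most $C\sqrt n$ neurons. Moreover, $\operatorname{vxc}(P)\le C\sqrt n$. In the worst case, both bounds are optimal up to the constant.*

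**Proof:** The functions $x\mapsto h_P(x,\pm1)$ on $\mathbb R^2$ have at most $n$ pieces. Let $S^\pm$ be networks for them given by Theorem 4.1. By (2.1) and continuity, $\widehat S^\pm(x,t)=h_P(x,\pm t)$ for all $t\ge0$. Therefore
$$
h_P(x,t)=\widehat S^+(x,t_+)+\widehat S^-(x,(-t)_+)-\widehat S^+(x,0),
$$
which gives both upper bounds.

For the lower bounds, fix distinct Euclidean unit vectors $u_1,\dots,u_n$, not all in one plane, and let $P_r:=\operatorname{conv}\{r_1u_1,\dots,r_nu_n\}$. For $r$ near $(1,\dots,1)$, this polytope has $n$ vertices and $h_{P_r}(u_i)=r_i$. Proposition 2.1 gives the lower bound on neurons.

If $\operatorname{xc}(Q)+\operatorname{xc}(R)\le k$, then $Q$ and $R$ are described by $O(k^2)$ real parameters. The vector $(h_R(u_i)-h_Q(u_i))_{i=1}^n$ is a semialgebraic function of these parameters. Such vectors can fill an open subset of $\mathbb R^n$ only if $k\ge c\sqrt n$. $\square$

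## 7 Appendix

### 7.1 Proof of Lemma 3.8 for planar meshes

If $k\ge N$, one cell suffices, so let $r:=N/k>1$. We use the following theorem of de Berg and Schwarzkopf [7]. Given $n$ segments with $A$ intersecting pairs and $1<r\le n$, the plane can be subdivided into $O(r+Ar^2/n^2)$ possibly unbounded trapezoids or triangles, the interior of each meeting at most $n/r$ segments.

Fix a triangle $\Delta$ containing $\Omega$ in its interior. Shrink each triangle of $\mathcal T$ about its centroid by the factor $1-\varepsilon$. The shrunken triangles are disjoint, so their $3N$ sides form only $3N$ intersecting pairs. Apply the theorem, intersect with $\Delta$, and triangulate. This tiles $\Delta$ by at most $Cr$ triangles. The interior of each tile meets at most $3k+1$ shrunken triangles, because such a triangle either has a side meeting that interior or contains the tile.

Let $\varepsilon\to0$ along a sequence for which the number of tiles is constant and their vertices converge. The nondegenerate limit triangles again tile $\Delta$. Intersection of interiors persists under small perturbations. Hence the interior of each limit tile meets the interiors of at most $3k+1$ triangles of $\mathcal T$.

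Now join the centroid of each tile to all tile vertices on its boundary. This gives a face to face triangulation of $\Delta$, which has $O(r)$ triangles by Euler's formula. These are our cells. The list of a cell $Q$ consists of:

- the triangles of $\mathcal T$ whose interior meets the interior of $Q$ or of a cell sharing an edge with $Q$;
- for each vertex of $Q$ that lies in $\Omega$, one triangle of $\mathcal T$ containing it.

The list has at most $4(3k+1)+3$ members. Suppose that $x\in Q\cap\sigma$, where $\sigma\in\mathcal T$, and that $x$ is not a vertex of $Q$. Then $Q$ and its neighbors cover a neighborhood of $x$, and this neighborhood meets the interior of $\sigma$ in a nonempty open set. So $\sigma$ is on the list, and the list covers $Q\cap\Omega$. $\square$

### 7.2 Proof of Lemma 3.8 for shape regular meshes

The argument is a variant of the proof of the Besicovitch covering theorem. Related partitions for fat objects are constructed in [6]. Here we measure distances and diameters in the maximum norm $\|\cdot\|$, for which (2.2) remains valid.

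We first observe that a closed cube of radius $\rho$ meets at most $C_0:=\lceil4^d/\gamma\rceil$ simplices of diameter greater than $\rho$. Indeed, shrink each such simplex to diameter $\rho$ about one of its points in the cube. The shrunken simplices have disjoint interiors and volume at least $\gamma\rho^d$, and they lie in a cube of radius $2\rho$. In particular, no point belongs to more than $C_0$ simplices.

We may assume $2C_0\le k\le N$. Let $\rho(x)$ be the $k$-th smallest of the numbers $\operatorname{dist}(x,\sigma)$, $\sigma\in\mathcal T$. This function is continuous and positive. The open cube $B(x)$ with center $x$ and radius $\rho(x)$ meets fewer than $k$ simplices, while its closure meets at least $k$.

Choose $x_1,x_2,\dots$ successively, letting $x_i$ maximize $\rho$ on the compact set $\Omega\setminus\bigcup_{j<i}B(x_j)$ as long as this set is nonempty. With $\rho_i:=\rho(x_i)$, we have
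$$
\|x_i-x_j\|\ge\max\{\rho_i,\rho_j\},\qquad i\ne j. \tag{7.1}
$$
We say that $i$ *charges* $\sigma$ if $\operatorname{dist}(x_i,\sigma)\le\rho_i$ and $\operatorname{diam}\sigma\le\rho_i$. Every index charges at least $k-C_0\ge k/2$ simplices.

To bound the charges to one simplex $\sigma$, let $h:=\operatorname{diam}\sigma$ and fix $z\in\sigma$. If $i$ charges $\sigma$, then $a_i:=\|x_i-z\|\le\rho_i+h$. By (7.1), the charging centers with $a_i\le2h$ are at mutual distance at least $h$, so there are at most $5^d$ of them.

For the other charging centers, put $\omega_i:=(x_i-z)/a_i$. If $i\ne j$ and $a_i\ge a_j>2h$, then
$$
a_i-h\le\rho_i\le\|x_i-x_j\|\le a_i-a_j+a_j\|\omega_i-\omega_j\|,
$$
and hence $\|\omega_i-\omega_j\|>1/2$. There are at most $5^d$ such unit vectors.

Each simplex is thus charged at most $2\cdot5^d$ times, and the selection stops after at most $4\cdot5^dN/k$ steps. The open cubes $B(x_i)$ then cover $\Omega$. By compactness, so do slightly smaller closed cubes. We take these as cells and list for each the fewer than $k$ simplices that meet it. $\square$
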